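\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\numberwithin{equation}{section}
\newtheorem{THM}{Theorem}[section]
\newtheorem{PROP}{Proposition}[section]
\newtheorem{LEM}{Lemma}[section]
\newtheorem{COR}{Corollary}[section]
\newtheorem{ASS}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{REM}{Remark}[section]
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}

\title{Total-variation convergence formulas for the level-increment-truncation approximation of batch-arrival Jackson networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies stable Jackson networks of single-server nodes in which one node receives Poisson batches of unbounded size and finite variance. Such a network is an M/G/1-type Markov chain with infinitely many phases, and its level-increment truncation cuts every batch down to size $N$. Let $\delta_N$ be the rate at which customers are thereby discarded. At every fixed state, the error in the stationary distribution is of order $\delta_N$. For batch tails of geometric type, however, the total-variation error is of exact order $\delta_N$, $\delta_N\log N$ or $\delta_N\sqrt N$, according as the entry node is the only bottleneck, one of several bottlenecks, or not a bottleneck. In the last case, for service rates outside finitely many hyperplanes, we derive an exact asymptotic formula that needs no tail assumption beyond finite variance. Finally, for tails of geometric type, a correction of three batch rates achieves the order $\delta_N$ in all three cases, and no Poisson stream of batches of size at most $N$ achieves a smaller order.
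\end{abstract}

\section{Introduction}

This paper asks whether the local error of the level-increment (LI) truncation approximation determines its global error. The question arises whenever the truncation parameter has to meet a tolerance for the whole stationary distribution. We answer it for Jackson networks with batch arrivals, whose stationary distributions are in general not of product form.

The network has single-server nodes $1,\dots,d$, where $d\ge2$. Node $i$ has exponential service times of rate $\mu_i$ and receives single external customers according to a Poisson process of rate $\alpha_i\ge0$. After service at node $i$, a customer moves to node $j$ with probability $p_{ij}$ and leaves with probability $p_{i0}=1-\sum_{j=1}^dp_{ij}$, where $p_{ii}=0$. In addition, batches arrive at node 1 according to a Poisson process of rate $\lambda>0$. Their sizes are independent copies of a positive integer random variable $B$, and we put $\beta_n=\lambda\PP(B=n)$.

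Vectors are rows, $e_1,\dots,e_d$ are the unit vectors, and $e_0=0$. Let $P=(p_{ij})_{i,j=1}^d$ and
\[
V=(I-P)^{-1},\qquad v=e_1V,\qquad \gamma=(\alpha+\lambda\EE[B]e_1)V,\qquad c=\mu-\gamma .
\]
Thus $v_i$ is the mean number of visits to node $i$ by a batch customer, and $c_i$ is the spare capacity of node $i$.

\begin{ASS}\label{ass:basic}
(i) $P^n\to O$; (ii) $0<\gamma_i<\mu_i$ for all $i$; and (iii) $B$ is unbounded and $\EE[B^2]<\infty$.
\end{ASS}

Under Assumption~\ref{ass:basic}, the queue-length process $X$ on $\bbZ_+^d$ has a unique stationary distribution $\pi$ (Lemma~\ref{lem:moment}). With level $X_1$ and phase $(X_2,\dots,X_d)$, its uniformization is an M/G/1-type Markov chain with countably many phases. The LI truncation at $N$ replaces $B$ by $\min(B,N)$. We denote the resulting stationary distribution by $\pi^{(N)}$ and define
\[
\delta_N=\lambda\EE[(B-N)^+],\qquad \|\pi^{(N)}-\pi\|=\sum_{x\in\bbZ_+^d}|\pi^{(N)}(x)-\pi(x)| .
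\]

The closest earlier work is by Ouchi and Masuyama, who treat finitely many phases. They show that the relative error at a fixed level is asymptotic to the analogue of $\delta_N$ divided by the absolute mean drift. This holds for long-tailed increments \cite{OM1} and, if the $G$-matrix is aperiodic, for increments with tails of geometric type \cite{OM2}. In \cite[Section~3]{OM2} they ask whether the latter formula can be summed over the levels, which would make the total-variation error of the same order. A total-variation formula of that order is stated in \cite{OM3} for a class of long-tailed increments. Truncation of the state space is a different approximation, with its own error bounds (see, e.g., \cite{GZ,Masu}). For two-node batch-arrival networks, stationary tail asymptotics are given in \cite{KM}. We know of no earlier sharp result on the LI truncation of a network.

Our main contribution is to show that in a network the local and global errors can have different orders, and to determine these orders. Let
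\[
T=\max_{1\le i\le d}v_i/c_i ,
\]
and call node $i$ a \emph{bottleneck} if it attains this maximum. The relative error at every fixed state is asymptotic to $T\delta_N$. For tails of geometric type, the total-variation error is larger by a factor of order $1$, $\log N$ or $\sqrt N$, depending only on the position of the bottlenecks. When node 1 is not a bottleneck and the service rates are generic, we find the exact asymptotics for every batch distribution allowed by Assumption~\ref{ass:basic}. For tails of geometric type we also construct a truncation of optimal order, which depends only on the batch distribution.

Section~\ref{sec:main} states these results, and Section~\ref{sec:conc} discusses their scope. The theorems are proved in the appendices.

\section{Main results}\label{sec:main}

Section~\ref{sec:def} describes how the network drains a large batch and introduces two further assumptions. Section~\ref{sec:thm} gives the theorems and a corollary.

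\subsection{Basic definitions and assumptions}\label{sec:def}

Let $|x|=\sum_i|x_i|$, and let $x_F$ be the restriction of a vector $x$ to an index set $F$. The letter $C$ denotes positive constants that depend on the model but not on $N$. We write $a_N\asymp b_N$ if $a_N/C\le b_N\le Ca_N$ for large $N$, and $a_N\sim b_N$ if $a_N/b_N\to1$.

\begin{ASS}[Tail of geometric type]\label{ass:geo}
$\lim_{N\to\infty}\delta_N/\delta_{N+1}=r\in(1,\infty)$.
\end{ASS}

\begin{REM}\label{rem:geo}
This is the tail condition of \cite{OM2}: $\delta_N=r^{-N}f(N)$ with $f(N)/f(N-1)\to1$. By taking differences, $\lambda\PP(B>N)$ and $\beta_N$ are asymptotic to positive multiples of $\delta_N$.
\end{REM}

We next define the fluid path. For $x\ge0$ and $t\ge0$, consider the set of vectors $y\ge0$ with $x+(y-tc)(I-P)\ge0$. It is closed, contains $tc$, and is stable under componentwise minima. Let $y^x(t)$ be its least element, and put $q^x(t)=x+(y^x(t)-tc)(I-P)$, that is,
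\begin{equation}\label{eq:fluid}
q^x(t)V=xV-tc+y^x(t).
\end{equation}
By minimality, $q^x_i(t)y^x_i(t)=0$, and $y^x$ is convex with $0\le y^x(t)\le tc$. Hence $y^x$ is continuous and nondecreasing. Equation \eqref{eq:fluid} and minimality show that $q^x(t)=0$ if and only if
\[
t\ge\Theta(x):=\max_i(xV)_i/c_i .
\]

We write $q$ and $y$ when $x=e_1$, so that $T=\Theta(e_1)$ is the time needed to drain a unit batch. Let
\[
t_i=\sup\{t:y_i(t)=0\},\qquad F(t)=\{i:t_i>t\}.
\]
Since $y(t)=tc-v$ for $t\ge T$, we have $t_i\le T$, with equality exactly for the bottlenecks. The points $t_i$ divide $(0,T)$ into open intervals, which we call \emph{legs}. On a leg, $F=F(t)$ is constant, $y_F=0$ and $q_{F^c}=0$; therefore $q$ and $y$ are affine there.

\begin{ASS}\label{ass:generic}
(i) There is exactly one bottleneck $b$, and $b\ne1$; and (ii) $q_i(t)>0$ whenever $0<t<t_i$.
\end{ASS}

\begin{REM}
The function $q_i$ is concave on $[0,t_i]$. Thus (ii) can fail only if the inflow of some node on the first leg equals its service rate exactly. This equality, like a tie between bottlenecks, is one of finitely many nontrivial affine conditions on $\mu$. Hence, when node 1 is not a bottleneck, Assumption~\ref{ass:generic} excludes only finitely many hyperplanes of service rates.
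\end{REM}

The fluctuations around the fluid path are described by
\[
\Omega(t)=t\lambda\EE[B^2]e_1^\top e_1+t\operatorname{diag}(\alpha)+\sum_{i=1}^d(\mu_it-y_i(t))\sum_{j=0}^dp_{ij}(e_j-e_i)^\top(e_j-e_i).
\]
For $F=F(t)$, let $\Sigma(t)$ be the $F\times F$ block of $V^\top\Omega(t)V$. Since $\sum_jp_{ij}(e_j-e_i)V=-e_i$, Jensen's inequality gives $\Sigma(t)\ge t\operatorname{diag}(\mu_F)$ as quadratic forms. Under Assumption~\ref{ass:generic}, put $T_0=\max_{i\ne b}t_i\in(0,T)$ and
\begin{equation}\label{eq:m}
m(t)=\min_{s\in\mathbb R}\left\{(v-sc)_F\,\Sigma(t)^{-1}(v-sc)_F^\top\right\}^{1/2},\qquad 0<t<T_0 .
\end{equation}
For these $t$, the set $F$ contains $b$ and another node. So $v_F$ and $c_F$ are linearly independent, and $1/C\le\sqrt t\,m(t)\le C$.

Finally, let $\zeta$ be a standard normal variable with density $\varphi$. For a random variable $\xi\ge0$ independent of $\zeta$, let
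\[
\Psi[\xi]=\int_{-\infty}^\infty|\varphi(z)-\EE\varphi(z-\xi)|\,dz ,
\]
the total-variation distance between the laws of $\zeta$ and $\zeta+\xi$.

\subsection{The main theorems and a corollary}\label{sec:thm}

The first theorem is the network counterpart of the level-wise formulas in \cite{OM1,OM2}. The draining time $T$ takes the place of the reciprocal drift.

\begin{THM}\label{th:state}
If Assumption~\ref{ass:basic} holds, then
\begin{equation}\label{eq:state}
\lim_{N\to\infty}\frac{\pi^{(N)}(x)-\pi(x)}{\delta_N}=T\pi(x),\qquad x\in\bbZ_+^d .
\end{equation}
\end{THM}
\begin{proof}See Appendix~\ref{app:state}.\end{proof}

\begin{REM}\label{rem:fatou}
The norm of $\pi^{(N)}-\pi$ is twice the mass of its positive part. Hence \eqref{eq:state} and Fatou's lemma give $\liminf_N\|\pi^{(N)}-\pi\|/\delta_N\ge2T$. The same argument applies to finitely many phases. With the present norm, the constants in the arXiv versions of \cite[Section~3]{OM2} and \cite[Theorem~3.5]{OM3} are therefore too small by a factor of at least two.
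\end{REM}

The second theorem shows that \eqref{eq:state} need not give even the order of the global error.

\begin{THM}\label{th:tri}
If Assumptions~\ref{ass:basic} and \ref{ass:geo} hold, then
\[
\|\pi^{(N)}-\pi\|\asymp
\begin{cases}
\delta_N, & \text{(i) if node 1 is the only bottleneck},\\
\delta_N\log N, & \text{(ii) if node 1 is one of several bottlenecks},\\
\delta_N\sqrt N, & \text{(iii) if node 1 is not a bottleneck}.
\end{cases}
\]
Case (i) does not require Assumption~\ref{ass:geo}.
\end{THM}
\begin{proof}See Appendix~\ref{app:tri}.\end{proof}

The three orders have a geometric explanation. The error compares the mean occupation measures of the network while it drains batches of sizes $N$ and $N+1$. In case (i), both measures lie along the first axis and nearly cancel. In case (ii), their width at time $t$ is of order $\sqrt t$, and a unit shift along the axis changes this width by a fraction of order $1/t$. In case (iii), the fluid path leaves the axis. The extra customer then shifts a tube of width $\sqrt t$ sideways, at a cost of order $1/\sqrt t$ per unit time.

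The third theorem makes the last description exact, without Assumption~\ref{ass:geo}.

\begin{THM}\label{th:exact}
If Assumptions~\ref{ass:basic} and \ref{ass:generic} hold, then
\begin{equation}\label{eq:exact}
\|\pi^{(N)}-\pi\|\sim\lambda N\int_0^{T_0}\Psi\!\left[\frac{m(t)(B-N)^+}{\sqrt N}\right]dt+2T\delta_N .
\end{equation}
\end{THM}
\begin{proof}See Appendix~\ref{app:exact}.\end{proof}

\begin{COR}\label{cor}
Under the conditions of Theorem~\ref{th:exact}, let $J=(B-N)^+$.
\begin{enumerate}
\item[(i)] If $\EE[J^2]=o(\sqrt N\,\EE[J])$, in particular under Assumption~\ref{ass:geo}, then
\[
\|\pi^{(N)}-\pi\|\sim K\delta_N\sqrt N,\qquad K=2\varphi(0)\int_0^{T_0}m(t)\,dt .
\]
\item[(ii)] If $\PP(B>N+a\sqrt N)\sim\PP(B>N)$ for every $a>0$, then
\[
\|\pi^{(N)}-\pi\|\sim2T_0\lambda N\PP(B>N)+2T\delta_N .
\]
\end{enumerate}
\end{COR}
\begin{proof}
Taylor's formula, $\int|\varphi'|=2\varphi(0)$ and $\min(\xi,\xi^2)\le\xi^{3/2}$ give $\Psi[\xi]=2\varphi(0)\EE\xi+O(\EE\xi^{3/2})$. Part (i) follows because $m^{3/2}$ is integrable and $\EE J^{3/2}\le(\EE J\,\EE J^2)^{1/2}=o(N^{1/4}\EE J)$. Under Assumption~\ref{ass:geo}, $\lambda\EE J^2\le2\sum_{n\ge N}\delta_n=O(\delta_N)$. In part (ii), $J/\sqrt N\to\infty$ in probability given $J>0$. The integrand in \eqref{eq:exact}, divided by $\PP(B>N)$, thus converges boundedly to 2.
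\end{proof}

\begin{REM}
Consider two nodes in tandem, with $p_{12}=p_{20}=1$, $\alpha=0$ and $\mu_1>\mu_2$. Then $c_i=\mu_i-\lambda\EE B$, $T_0=1/c_1$, $T=1/c_2$, and
\[
K=\frac{4\varphi(0)(\mu_1-\mu_2)}{\sqrt{c_1\{\lambda\EE[B^2](\mu_1-\mu_2)^2+\mu_1c_2^2+\mu_2c_1^2\}}}.
\]
In any network satisfying Assumption~\ref{ass:generic}, Corollary~\ref{cor} also covers the usual heavy tails. If $\PP(B>n)\sim n^{-\nu}$ with $\nu>2$, the ratio $\|\pi^{(N)}-\pi\|/\delta_N$ tends to $2T+2(\nu-1)T_0$. If $\PP(B>n)=\exp(-n^\nu)$, it is asymptotic to $2\nu T_0N^\nu$ for $0<\nu<1/2$, and to $K\sqrt N$ for $\nu>1/2$.
\end{REM}

The last theorem shows that the factors $\log N$ and $\sqrt N$ can be avoided. Under Assumption~\ref{ass:geo}, fix an integer $L\ge2$ such that $\sum_{j\ge1}r^{-j}(j+L)^2<r^{L-2}$. Put $\hat\beta_n=0$ for $n>N$, and $\hat\beta_n=\beta_n$ for $n\le N$ except at the three sizes $N-L$, $N-L+1$, $N-L+2$. At these sizes, determine the rates by
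\begin{equation}\label{eq:match}
\sum_{n\ge1}n^k\hat\beta_n=\sum_{n\ge1}n^k\beta_n,\qquad k=0,1,2 .
\end{equation}

\begin{THM}\label{th:opt}
If Assumptions~\ref{ass:basic} and \ref{ass:geo} hold, then the following are true for all large $N$.
\begin{enumerate}
\item[(i)] The rates $\hat\beta_n$ are nonnegative. The network with these batch rates has a stationary distribution $\hat\pi^{(N)}$, and $\|\hat\pi^{(N)}-\pi\|\le C\delta_N$.
\item[(ii)] Replace $(\beta_n)$ by any nonnegative rates $(\tilde\beta_n)$ that vanish for $n>N$. Every stationary distribution $\tilde\pi$ of the resulting network satisfies $\|\tilde\pi-\pi\|\ge\delta_N/C$, where $C$ does not depend on $(\tilde\beta_n)$.
\end{enumerate}
\end{THM}
\begin{proof}See Appendix~\ref{app:opt}.\end{proof}

\section{Concluding remarks}\label{sec:conc}

For tails of geometric type, Theorems~\ref{th:tri} and \ref{th:opt} show that the LI truncation has the optimal order if and only if node 1 is the only bottleneck. In every other network of our class, a choice of $N$ based on the state-wise formula underestimates the global error by an unbounded factor. Under Assumption~\ref{ass:generic}, formula \eqref{eq:exact} can be used in its place, since it involves only the model parameters and not $\pi$.

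Several problems remain. Our results are asymptotic, so the request in \cite{OM2} for a computable bound at a given $N$ is not answered here. In cases (i) and (ii) of Theorem~\ref{th:tri}, and on the exceptional hyperplanes in case (iii), we obtain the order but not the constant. Finally, we have treated one batch stream, exponential service and finite variance. The proofs use the monotonicity of Jackson networks, and we make no claim for arbitrary chains with infinitely many phases.

\appendix

\section{Preliminary results}

Assumption~\ref{ass:basic} is in force in all the appendices. Let $\Delta_ig(x)=g(x+e_i)-g(x)$ and $\Lip g=\sup_{i,x}|\Delta_ig(x)|$, and let $\Delta$ be the forward difference on $\bbZ$. Put $D=\{2,\dots,d\}$.

\subsection{Coupling and reflection}

All processes are built from the same independent Poisson clocks. These are the arrival streams and, for $1\le i\le d$ and $0\le j\le d$, a service clock of rate $\mu_ip_{ij}$ that adds $e_j-e_i$ to the state if node $i$ is nonempty. Let $X^x$ start from $x$. Then $X^{x+e_i}(t)-X^x(t)\in\{e_0,\dots,e_d\}$ for all $t$. Let $Q$ and $S_t$ be the generator and semigroup of $X$.

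The \emph{free process} $X^\circ$ on $\bbZ\times\bbZ_+^{d-1}$ is obtained by letting the service clocks of node 1 always act. Its generator $Q^\circ$ and semigroup $S^\circ_t$ commute with $\Delta_1$. Functions on $\bbZ_+^d$ are extended by $g(x)=g(x_1^+,x_D)$. With $\sigma=c_1/v_1$ and $\gamma^\circ=\gamma+\sigma v$, we have $\gamma_1^\circ=\mu_1$ and $\gamma^\circ(I-P)=\alpha+(\lambda\EE B+\sigma)e_1$. Thus $X^\circ_D$ is an ordinary Jackson network whose traffic equations are solved by $\gamma^\circ_D>0$, and
\begin{equation}\label{eq:free}
\gamma_i^\circ-\mu_i=\sigma c_i\Big(\frac{v_i}{c_i}-\frac{v_1}{c_1}\Big),\qquad
\sigma=\mu_1-\alpha_1-\lambda\EE B-\sum_{i\in D}\gamma_i^\circ p_{i1}.
\end{equation}

\begin{PROP}[{\cite{HR}, \cite[Theorem~7.2]{CY}}]\label{prop:refl}
For every c\`adl\`ag path $\psi$ with $\psi(0)\ge0$, there is a unique nondecreasing $\eta$ with $\eta(0)=0$ such that $z=\psi+\eta(I-P)\ge0$ and $\int z_i\,d\eta_i=0$ for all $i$. It is the least nondecreasing $\eta$ with $\eta(0)=0$ and $z\ge0$. The map $\psi\mapsto(z,\eta)$ is Lipschitz in the uniform norm on $[0,t]$, with a constant depending only on $P$.
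\end{PROP}

The network is of this form:
\begin{equation}\label{eq:sk}
X(t)=X(0)-tc(I-P)+M(t)+Y(t)(I-P),\qquad Y_i(t)=\mu_i\int_0^t1\{X_i(s)=0\}\,ds,
\end{equation}
where $M$ is a martingale with $\EE\sup_{s\le t}|M(s)|^2\le Ct$. The pair $(q^x,y^x)$ corresponds to $M=0$. Hence
\begin{equation}\label{eq:lln}
\EE\sup_{s\le t}\big(|X^x(s)-q^x(s)|+|Y^x(s)-y^x(s)|\big)^2\le Ct .
\end{equation}
If $X(0)-ne_1$ is tight as $n\to\infty$, then $Y(nt)/n\to y(t)$ in probability. The predictable covariation of $n^{-1/2}M(n\,\cdot)$ then converges to $\Omega$. Since $\EE B^2<\infty$, the martingale central limit theorem \cite[Theorem~7.1.4]{EK} shows that $n^{-1/2}M(n\,\cdot)$ converges weakly to a continuous centred Gaussian process with covariance $\Omega(t)$ at time $t$.

The next lemma uses the comparison with one-dimensional reflections due to Kella and Whitt \cite{KW}.

\begin{LEM}\label{lem:moment}
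Let $(\tilde\beta_n)$ be nonnegative batch rates, not all zero, with $\sum n^k\tilde\beta_n\le\sum n^k\beta_n$ for $k=1,2$. The corresponding network is irreducible and positive recurrent. Its stationary distribution satisfies $\sum_x\tilde\pi(x)|x|\le C$, uniformly in $(\tilde\beta_n)$.
\end{LEM}
\begin{proof}
Irreducibility holds because every node can be reached by customers and every customer can leave. Start the network at 0 and use \eqref{eq:sk} with its spare capacities $\tilde c\ge c$. Let $\mathbf1=(1,\dots,1)$ and fix $\eps>0$ with $\eps\mathbf1V\le c$. Let $R(t)=M(t)-\eps t\mathbf1+\ell(t)$ be the coordinatewise one-dimensional reflection of $M(t)-\eps t\mathbf1$. Substituting the nondecreasing function $t(\tilde c-\eps\mathbf1V)+\ell(t)V$ for $Y$ in \eqref{eq:sk} gives $R\ge0$. This function therefore dominates $Y$, and $|X|\le|R|$ because $(I-P)\mathbf1^\top\ge0$. Moreover,
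\[
0\le R_i(t)^2\le2\int_0^tR_i(s-)\,dM_i(s)-2\eps\int_0^tR_i(s)\,ds+[M_i](t).
\]
Taking expectations yields $t^{-1}\int_0^t\EE|X(s)|\,ds\le C$, which implies both assertions.
\end{proof}

\subsection{The difference formula}

Let $\tau$ be the hitting time of 0 and $h(x)=\EE_x\tau$. When $X^x$ hits 0, the process $X^{x+e_i}$ contains at most one customer. Hence $0\le\Delta_ih\le\max_jh(e_j)$. For $f:\bbZ_+^d\to[0,1]$, define
\[
u(x)=\EE_x\int_0^\tau(f(X(s))-\pi f)\,ds .
\]
Then $|u(x)|\le h(x)\le C|x|$ and $Qu=\pi f-f$. By Dynkin's formula, every stopping time $\chi$ of the clocks with finite mean satisfies
\begin{equation}\label{eq:dynkin}
u(x)=\EE\int_0^\chi(f(X^x(s))-\pi f)\,ds+\EE u(X^x(\chi)).
\end{equation}
Unless $f$ is specified, our estimates are uniform in $f$.

For a network as in Lemma~\ref{lem:moment}, with generator $\tilde Q$, we have $\tilde\pi\tilde Qu=0$. This gives the standard identity $\tilde\pi f-\pi f=\tilde\pi(\tilde Q-Q)u$, which is also the starting point of \cite{OM1}. Explicitly,
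\begin{equation}\label{eq:diff0}
\tilde\pi f-\pi f=\sum_{n\ge1}(\tilde\beta_n-\beta_n)(w(n)-w(0)),\qquad w(n):=\sum_x\tilde\pi(x)u(x+ne_1).
\end{equation}
Until Appendix~\ref{app:opt} we take $\tilde\pi=\pi^{(N)}$. With $J=(B-N)^+$,
\begin{equation}\label{eq:diff}
\pi^{(N)}f-\pi f=\lambda\EE[w(N)-w(N+J)]=-\lambda\sum_{n\ge N}\PP(B>n)\Delta w(n).
\end{equation}
The supremum of the left-hand side over $f$ is $\|\pi^{(N)}-\pi\|/2$.

Let $X^{[n]}$ be the \emph{untruncated} process started from $X_0+ne_1$, where $X_0$ has law $\pi^{(N)}$. By Proposition~\ref{prop:refl} and Lemma~\ref{lem:moment},
\begin{equation}\label{eq:lln2}
\EE\sup_{s\le t}\big(|X^{[n]}(s)-nq(s/n)|+|Y^{[n]}(s)-ny(s/n)|\big)\le C(1+\sqrt t).
\end{equation}

\subsection{A gradient estimate}

The following estimate holds up to the boundary of the orthant. Its proof combines the extra-customer coupling familiar from Stein's method \cite{Bar} with two ideas from diffusion theory: coupling by an added drift \cite{ATW}, and the variance identity behind reverse Poincar\'e inequalities \cite{BGL}.

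\begin{LEM}\label{lem:grad}
Suppose that $|g(x)|\le a_0+a_1|x|$ with $a_0,a_1\ge0$, and let $\Lambda(x,t)=a_0+a_1(1+|x|+t)$. Then $|\Delta_iS_tg(x)|\le Ct^{-1/2}\Lambda(x,t)$ for all $i$, $x$ and $t>0$. The same holds for $S^\circ_t$.
\end{LEM}
\begin{proof}
Let $\omega(t)=\sup_{i,x}|\Delta_iS_tg(x)|/\Lambda(x,t)$. Since $|S_tg|\le C\Lambda(\cdot,t)$, we have $\omega\le C$. Fix $t\ge1$ and put $\eps=A/t$, with $A$ chosen below.

Run $X$ from $x$ together with an index $\iota\in\{0,\dots,d\}$. The index starts from $i$, is absorbed at 0, and jumps from $k\ge1$ to $j$ at rate $\mu_kp_{kj}(1\{X_k=0\}+\eps)$. For the free process, omit the indicator when $k=1$. The jump chain of $\iota$ is the routing chain, so its mean absorption time is at most $C/\eps$. Thus $\PP(\iota(t)\ne0)\le C/A$.

The process $Z=X+e_\iota$ jumps at the rates of the network, with additional jumps $e_j-e_\iota$ at rate $\eps\mu_\iota p_{\iota j}$. For $s\le t$, let $g_s=S_{2t-s}g$, $U_s=g_s(Z(s))$, and
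\[
H_s=\sum_{j=0}^d\mu_\iota p_{\iota j}\{g_s(Z-e_\iota+e_j)-g_s(Z)\},
\]
evaluated at time $s$, with $H_s=0$ if $\iota(s)=0$. Writing $\Lambda=\Lambda(x,2t)$, we have $\EE U_s^2\le C\Lambda^2$. Node $\iota$ is busy in the state $Z$, so the Cauchy--Schwarz inequality gives $(Qg_s^2-2g_sQg_s)(Z)\ge H_s^2/\bar\mu$, where $\bar\mu=\max_k\mu_k$. Consequently,
\[
\frac d{ds}\EE U_s=\eps\EE H_s,\qquad
\frac d{ds}\EE U_s^2\ge\frac{\EE H_s^2}{\bar\mu}+2\eps\EE[U_sH_s]\ge\frac{\EE H_s^2}{2\bar\mu}-2\eps^2\bar\mu\,\EE U_s^2 .
\]
The second relation yields $\int_0^t\EE H_s^2\,ds\le C(1+A^2)\Lambda^2$. The first then yields
\[
|\EE U_t-S_{2t}g(x+e_i)|\le C_At^{-1/2}\Lambda .
\]
On the other hand, $S_{2t}g(x)=\EE g_t(X(t))$, so
\[
|\EE U_t-S_{2t}g(x)|\le\omega(t)\,\EE[\Lambda(X(t),t);\,\iota(t)\ne0]\le CA^{-1/2}\omega(t)\Lambda .
\]
For a large fixed $A$ we obtain $\omega(2t)\le C_At^{-1/2}+\omega(t)/2$. Hence $\sqrt t\,\omega(t)$ is bounded.
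\end{proof}

Let $\theta_n=n/(2\mu_1)$ and suppose that $x_1\ge n\ge1$. Except on an event of probability at most $e^{-n/C}$, the service clocks of node 1 ring at most $n$ times by time $\theta_n$, and then $X=X^\circ$ on $[0,\theta_n]$. By \eqref{eq:dynkin} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:rep}
u(x)=\int_0^{\theta_n}(S_t^\circ f(x)-\pi f)\,dt+S^\circ_{\theta_n}u(x)+O(|x|e^{-n/C}).
\end{equation}
Since $\Delta_i\Delta_1^{k-1}S^\circ_t=\Delta_iS^\circ_{t/k}(\Delta_1S^\circ_{t/k})^{k-1}$, Lemma~\ref{lem:grad} gives, for $k=1,2,3$,
\begin{equation}\label{eq:higher}
|\Delta_i\Delta_1^{k-1}S_t^\circ f|\le C(1+t)^{-k/2},\qquad
|\Delta_i\Delta_1^{k-1}S^\circ_{\theta_n}u(x)|\le C|x|n^{-k/2}.
\end{equation}
Inserting these bounds into \eqref{eq:rep}, we obtain, for $x_1\ge n\ge1$,
\begin{equation}\label{eq:ubounds}
|\Delta_1u(x)|\le\frac{C|x|}{\sqrt n},\quad
|\Delta_i\Delta_1u(x)|\le C\Big(\log n+\frac{|x|}n\Big),\quad
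|\Delta_1^3u(x)|\le C\Big(1+\frac{|x|}{n^{3/2}}\Big).
\end{equation}

\section{Proof of Theorem~\ref{th:state}}\label{app:state}

\begin{LEM}\label{lem:hit}
The sequence $(h(ne_1)-nT)/\sqrt n$ converges to a finite limit.
\end{LEM}
\begin{proof}
Multiplying \eqref{eq:sk} by $V$ and stopping at $\tau$ gives $h\ge\Theta$. Also $h(x)\le\Theta(x)+\EE h(X^x(\Theta(x)))$. By \eqref{eq:lln}, therefore,
\begin{equation}\label{eq:hTheta}
0\le h(x)-\Theta(x)\le C\sqrt{|x|}.
\end{equation}
Fix $t<T$ and start $X$ from $ne_1$. By \eqref{eq:lln}, $\PP(\tau\le nt)=O(1/n)$. The strong Markov property then gives $h(ne_1)=nt+\EE h(X(nt))+O(1)$. Since $y(t)\le y(T)=Tc-v$, we have $q(t)V\le(T-t)c$, with equality at a bottleneck. So $\Theta(q(t))=T-t$ and $|q(t)|\le C(T-t)$. Combining these facts with \eqref{eq:lln} and \eqref{eq:hTheta}, we get
\begin{equation}\label{eq:cauchy}
\limsup_{n\to\infty}\left|\frac{h(ne_1)-nT}{\sqrt n}-\sqrt n\,\EE\big[\Theta(X(nt)/n)-\Theta(q(t))\big]\right|\le C\sqrt{T-t}.
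\end{equation}

In Proposition~\ref{prop:refl}, minimality makes $\eta(t)$ a convex function of $\psi$. Hence
\[
\Phi(\psi):=\Theta(z(t))=\max_i(\psi(t)V+\eta(t))_i/c_i
\]
is convex and Lipschitz. Let $\psi_0(s)=e_1-sc(I-P)$. The functionals $\psi\mapsto\sqrt n\{\Phi(\psi_0+\psi/\sqrt n)-\Phi(\psi_0)\}$, defined for $\psi(0)=0$, are equi-Lipschitz and converge pointwise by convexity. The second term in \eqref{eq:cauchy} is their expectation at $n^{-1/2}M(n\,\cdot)$. This process converges weakly to a continuous limit, and its supremum on $[0,t]$ is bounded in $L^2$. So the second term converges. Letting $t\uparrow T$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:state}]
Let $f$ be the indicator of a fixed state $x^*$. The function $u+\pi(x^*)h$ is the mean time spent at $x^*$ before $\tau$, so it is bounded by $h(x^*)$. In particular, $\Delta_1u$ is bounded.

Fix $x$. For $t\le\theta_n$, the probability $S_t^\circ f(x+ne_1)$ is exponentially small in $n$. Equation \eqref{eq:rep} and Lemma~\ref{lem:grad}, applied to the bounded function $\Delta_1u$, give $\Delta_1^2u(x+ne_1)=O(n^{-1/2})$. Let $k=\lceil\eps\sqrt n\rceil$. By Lemma~\ref{lem:hit} and $\Lip h<\infty$,
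\[
\Delta_1u(x+ne_1)=\frac{u(x+(n+k)e_1)-u(x+ne_1)}k+O(\eps)=-T\pi(x^*)+o(1)+O(\eps).
\]
Thus $\Delta_1u(x+ne_1)\to-T\pi(x^*)$. The laws $\pi^{(N)}$ are tight by Lemma~\ref{lem:moment}, so $\sup_{n\ge N}|\Delta w(n)+T\pi(x^*)|\to0$. The theorem follows from \eqref{eq:diff}.
\end{proof}

\section{Proof of Theorem~\ref{th:tri}}\label{app:tri}

\subsection{Case (i)}

The lower bound is in Remark~\ref{rem:fatou}. By \eqref{eq:diff} and Lemma~\ref{lem:moment}, the upper bound follows from
\begin{equation}\label{eq:casei}
|\Delta_1u(x)|\le C(1+|x_D|),
\end{equation}
which we now prove.

By \eqref{eq:free}, $X_D^\circ$ is a stable Jackson network, with a product of geometric laws as its stationary distribution. Let $\chi$ be the first time at which it jumps into 0. As for $h$, we have $\EE_x\chi\le C(1+|x_D|)$. The stationary mean of $\chi$ is therefore finite, so $\chi$ has a finite second moment when $x_D=0$.

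Let $\Xi$ be the number of service-clock rings at node 1 plus the number of external customers up to time $\chi$. By Wald's identities, $\EE_x\Xi\le C(1+|x_D|)$, and $\EE_x\Xi^2<\infty$ when $x_D=0$. If $\Xi\le x_1$, then $X=X^\circ$ on $[0,\chi]$. Otherwise $|X(\chi)|\le|x_D|+2\Xi$.

For $x_D=0$, let $\xi=X_1^\circ(\chi)-x_1$. Then $|\xi|\le\Xi$. Since $(X^\circ(t)V)_1+c_1t$ is a martingale, $\EE\xi=-\sigma\EE\chi<0$. Put $U(n)=u(n^+e_1)$ for $n\in\bbZ$. Equation \eqref{eq:dynkin}, the preceding paragraph and \eqref{eq:ubounds} give
\[
\sup_n|U(n)-\EE U(n+\xi)|\le C,\qquad\sup_n|\Delta^3U(n)|\le C .
\]
For any function $G$ on $\bbZ$, we have $|G(n+\xi)-G(n)-\xi\Delta G(n)|\le\xi^2\sup|\Delta^2G|$. Taking $G=\Delta U$ shows that $\sup|\Delta^2U|\le C$. Taking $G=U$ then shows that $\sup|\Delta U|\le C$.

For general $x$, apply \eqref{eq:dynkin} to $x$ and $x+e_1$ with the same $\chi$. This gives
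\[
|\Delta_1u(x)|\le\EE_x\chi+\sup|\Delta U|+C\,\EE_x(1+|x_D|+\Xi),
\]
and hence \eqref{eq:casei}.

\subsection{The upper bounds in cases (ii) and (iii)}

By \eqref{eq:ubounds} and Lemma~\ref{lem:moment}, $|\Delta w(n)|\le C\sqrt n$. With \eqref{eq:diff} and Remark~\ref{rem:geo}, this proves the upper bound in case (iii).

In case (ii), \eqref{eq:free} gives $\gamma_i^\circ\le\mu_i$ on $D$. Let $D_0=\{i\in D:\gamma_i^\circ=\mu_i\}\neq\emptyset$, $D_1=D\setminus D_0$, and $\cD=Q^\circ+\sigma\Delta_1$. The next lemma says that a shift in level is nearly a shift in time.

\begin{LEM}\label{lem:crit}
In case (ii), $\omega(t):=\sup\{|\cD S^\circ_tg(x)|:|g|\le1,\ x_{D_1}=0\}\le C/(1+t)$.
\end{LEM}
\begin{proof}
Fix $x$ with $x_{D_1}=0$, and let $\eps\in(0,1]$. Let $\nu$ be the law of a state $z$ with $z_1=x_1$ and with independent remaining coordinates, distributed on $\bbZ_+$ as
\[
\nu_i(k)\propto e^{-\eps|k-x_i|}\quad(i\in D_0),\qquad\nu_i(k)\propto(\gamma_i^\circ/\mu_i)^k\quad(i\in D_1).
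\]
Then $\EE_\nu|z-x|\le C/\eps$, and $\nu_i(0)\le\eps$ for $i\in D_0$. We claim that, for bounded $G$,
\begin{equation}\label{eq:approxinv}
|\nu\cD G|\le C\eps\Lip G+C\Lip(\Delta_1G).
\end{equation}

Let $Q_D$ be the generator of $X_D^\circ$, acting with the first coordinate held fixed. Expand each jump in the first coordinate, and use \eqref{eq:free} and $\EE B^2<\infty$. This gives
\[
\cD G(z)=Q_DG(z)+\sum_{i\in D}p_{i1}\big(\mu_i1\{z_i>0\}-\gamma_i^\circ\big)\Delta_1G(z)+O(\Lip(\Delta_1G)).
\]
By Jackson's theorem \cite{Jac}, $\prod_i\nu_i$ is stationary for the network on $D$ in which node $i$ with $k\geq1$ customers serves at rate $\gamma_i^\circ\nu_i(k-1)/\nu_i(k)$. This rate is $\mu_i$ on $D_1$ and $\mu_ie^{\pm\eps}$ on $D_0$. Hence $|\nu Q_DG|\le C\eps\Lip G$. In the sum, a term with $i\in D_0$ has $\nu$-mean $O(\eps\Lip G)$. For $i\in D_1$, the factor in parentheses has mean zero and is independent of the other coordinates. Replacing $z_i$ by 0 in $\Delta_1G(z)$ shows that such a term has mean $O(\Lip(\Delta_1G))$. This proves \eqref{eq:approxinv}.

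Now let $|g|\le1$ and $G=\cD S_t^\circ g=S^\circ_{t/2}\cD S^\circ_{t/2}g$. Two applications of Lemma~\ref{lem:grad} give $\Lip G\le C/t$. So $G=G_1+G_2$, where $|G_1|\le\omega(t)$ and $|G_2(z)|\le C|z_{D_1}|/t$. By Lemma~\ref{lem:grad},
\[
|S_t^\circ G_1(x)-\nu S_t^\circ G_1|\le C\omega(t)/(\eps\sqrt t).
\]
If the service clocks in $D_0$ are allowed always to act, $X^\circ_{D_1}$ can only increase, and it becomes a Jackson network with stationary law $\prod_{i\in D_1}\nu_i$. By monotonicity, $\EE|X^\circ_{D_1}(t)|\le C$, whether the process starts from $x$ or from $\nu$. Thus $|S_t^\circ G_2(x)|+|\nu S_t^\circ G_2|\le C/t$. Finally, \eqref{eq:approxinv} and the first bound in \eqref{eq:higher}, which holds for every $|g|\le1$, give
\[
|\nu S_t^\circ G|=|\nu\cD S^\circ_{2t}g|\le C\eps t^{-1/2}+C/t .
\]

Take $\eps=A/\sqrt t$ with $A\ge1$. For $t\ge A^2$ we obtain $\omega(2t)\le(C/A)\omega(t)+CA/t$. Choose $A$ so that $C/A\le1/4$. Since $\omega$ is bounded, so is $t\omega(t)$.
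\end{proof}

By \eqref{eq:rep}, at the point $ne_1$,
\[
\sigma\Delta_1u=\int_0^{\theta_n}\cD S_t^\circ f\,dt-(S^\circ_{\theta_n}f-f)-S^\circ_{\theta_n}Q^\circ u+\cD S^\circ_{\theta_n}u+O(1).
\]
The integral is $O(\log n)$ by Lemma~\ref{lem:crit}, and the second term is bounded. The third is bounded because $Q^\circ u=\pi f-f$ on $\{x_1\ge1\}$, whose complement has exponentially small probability, and $Q^\circ u$ grows at most linearly.

For the fourth term, write $u=u_1+u_2$ with $|u_1|\le CAn$ and $|u_2(x)|\le C(|x|-An)^+$. Lemma~\ref{lem:crit} bounds the contribution of $u_1$ by a constant. The contribution of $u_2$ is
\[
|S^\circ_{\theta_n}\cD u_2(ne_1)|\le C\,\EE(|X^\circ(\theta_n)|+B+2-An)^+ .
\]
Here $|X^\circ(\theta_n)|-n$ is dominated by a compound Poisson variable with mean and variance $O(n)$. So, for a large fixed $A$, the right-hand side is $O(1)$ by Chebyshev's inequality.

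We have shown that $|\Delta_1u(ne_1)|\le C\log n$ for $n\ge2$. It follows that
\[
|\Delta_1u(x+ne_1)|\le C(1+|x|)\log n,\qquad x\in\bbZ_+^d .
\]
Indeed, for $|x|\le n$ use the second bound in \eqref{eq:ubounds}, and for $|x|>n$ use the linear growth of $u$. Therefore $|\Delta w(n)|\le C\log n$, and \eqref{eq:diff} gives the upper bound in case (ii).

\subsection{The lower bounds in cases (ii) and (iii)}

Let $f$ be nonincreasing in every coordinate. Apply \eqref{eq:dynkin} at the time when $X^{x+e_1}$ hits 0, after which it coincides with $X^x$. This gives
\[
-\Delta_1u(x)=\EE\int_0^\infty\{f(X^x(t))-f(X^{x+e_1}(t))\}\,dt,
\]
with a nonnegative integrand. Let $\mathcal E$ be the event that the service clocks of node 1 ring at most $N$ times by time $\theta_N$, so that $\PP(\mathcal E)\to1$. Keeping only the term $n=N$ in \eqref{eq:diff}, we get
\begin{equation}\label{eq:lower}
\pi^{(N)}f-\pi f\ge\frac{\delta_N}C\int_0^{\theta_N}\EE[-\Delta_1f(X^{[N]}(t));\,\mathcal E]\,dt .
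\end{equation}

In case (iii), $q_D\ne0$ on the first leg. Otherwise $q(t)=(1-st)e_1$ there for some $s$, and \eqref{eq:fluid} gives $y(t)=t(c-sv)\ge0$ with $y_1(t)=0$, which makes node 1 a bottleneck. Also $v_1q_1(t)\le(q(t)V)_1=v_1-c_1t$ on the first leg. Hence $q_1+\kappa|q_D|=1$ on that leg for some $\kappa>0$. Take
\[
f(x)=\PP\big(\zeta>(x_1+\kappa|x_D|-N)/\sqrt N\big).
\]
For small $\eps>0$ and $t\le\eps N$, the variable $X_1^{[N]}(t)+\kappa|X_D^{[N]}(t)|-N$ is $O(\sqrt N)$ in $L^1$ by \eqref{eq:lln2}. The integrand in \eqref{eq:lower} is then at least $1/(C\sqrt N)$, as required.

In case (ii), $q(t)=(1-\sigma t)e_1$ and $y(t)=t(c-\sigma v)$ on $[0,T]$, by uniqueness in Proposition~\ref{prop:refl}. Thus \eqref{eq:lln2} gives
\[
\EE|X^{[N]}(t)-(N-\sigma t)e_1|\le C\sqrt t,\qquad1\le t\le\theta_N .
\]
Choose $i\in D_0$. The analogue of \eqref{eq:sk} for $X_D^\circ$ shows that $(X_D^\circ(t)(I-P_{DD})^{-1})_i\ge M'(t)$, where $M'$ is a martingale with $M'(0)=0$ and with bounded jumps and rates. The arrivals to $D$ ensure that $\EE M'(t)^2\ge t/C$, while $\EE M'(t)^4\le Ct^2$ for $t\ge1$. The H\"older and Paley--Zygmund inequalities give $\PP(M'(t)\ge\sqrt t/C)\ge1/C$.

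Consequently, there is a constant $t_0$ with the following property. For large $N$ and $t_0\le t\le\theta_N$, with probability at least $1/C$ the event $\mathcal E$ occurs and both $N-X_1^{[N]}(t)$ and $|X_D^{[N]}(t)|^2$ lie in $[t/C,Ct]$. Take
\[
f(x)=\exp\big(-|x_D|^2/(N-x_1)\big)\,1\{x_1<N\}.
\]
At such states $-\Delta_1f\ge1/(Ct)$. The integral in \eqref{eq:lower} is therefore at least $(\log N)/C$. This completes the proof of Theorem~\ref{th:tri}. \qed

\section{Proof of Theorem~\ref{th:exact}}\label{app:exact}

Assumption~\ref{ass:generic} is in force here. We begin with a central limit theorem of the type studied by Chen and Mandelbaum \cite{CM}. We then use Lemma~\ref{lem:grad} to pass from weak convergence to total variation, in the spirit of \cite{RR}. Let $W(t)$ be a centred Gaussian vector with covariance $\Sigma(t)$.

\begin{LEM}\label{lem:clt}
Let $t$ belong to a leg, $F=F(t)$ and $H=F^c$. If $n\ge N\to\infty$ and $s/n\to t$, then
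\[
n^{-1/2}\big((X^{[n]}(s)V-nv+sc)_F,\ X^{[n]}_H(s)\big)\Rightarrow(W(t),0).
\]
\end{LEM}
\begin{proof}
We omit the superscript $[n]$. By \eqref{eq:sk}, $(X(s)V-nv+sc)_F=(X_0V+M(s)V+Y(s))_F$. It therefore suffices to show that $Y_F(s)$ and $X_H(s)$ are $o(\sqrt n)$ in probability.

Fix a small $\eps>0$. By Assumption~\ref{ass:generic}(ii) and \eqref{eq:lln2}, with probability tending to one all nodes in $F$ are busy throughout $[\eps n,s]$. On this event $Y_F(s)=Y_F(\eps n)$, and $\EE|Y_F(\eps n)|\le C(1+\sqrt{\eps n})$.

On the same event, consider $X_H$ on $[s_0,s]$, where $s_0=n(t-\eps)$. It solves the reflection problem with matrix $I-P_{HH}$, drift $-y_H'(t)(I-P_{HH})$, and noise $M_H-M_H(s_0)$. Convexity gives $y_H'(t)>0$. Without the noise, the solution would thus vanish after a time at most $C|X_H(s_0)|$, which is $O(\sqrt n)$ in probability. By Proposition~\ref{prop:refl}, with probability tending to one,
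\[
|X_H(s)|\le C\sup_{s_0\le s'\le s}|M(s')-M(s_0)| .
\]
The right-hand side has mean at most $C\sqrt{\eps n}$ for large $n$. Let $\eps\downarrow0$.
\end{proof}

\begin{LEM}\label{lem:main}
For each $N$, let $n\ge N$ be an integer random variable with finite mean, and put $\xi=(n-N)/\sqrt N$. Then, as $N\to\infty$,
\[
2\sup_f\EE[w(N)-w(n)]=N\int_0^{T_0}\Psi[m(t)\xi]\,dt+2T\,\EE[n-N]+o(\EE n).
\]
\end{LEM}
\begin{proof}
\emph{Reduction.} For deterministic $n$, define a measure $G_n$ by $G_nf=\int_0^{nT}\EE f(X^{[n]}(s))\,ds$. By \eqref{eq:dynkin} and \eqref{eq:lln2},
\[
w(n)=G_nf-nT\pi f+O(\sqrt n).
\]
The set $\{|x|\le\sqrt N\}$ has $\pi$-measure $1-o(1)$. It has $G_n$-measure $o(n)$ uniformly in $n\ge N$, because $q\ne0$ on $[0,T)$. Setting $f=1$ on this set, we see that it suffices to prove
\begin{equation}\label{eq:goal}
\sup_f(G_Nf-\EE G_nf)=\frac N2\int_0^{T_0}\Psi[m(t)\xi]\,dt+o(\EE n).
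\end{equation}
The main terms on both sides lie in $[0,NT]$. Passing to subsequences, we may thus assume that $\EE n=O(N)$ and $\xi\Rightarrow\xi_\infty\in[0,\infty]$. Then, with $\varphi(-\infty)=0$,
\[
\tfrac12\Psi[m(t)\xi]\to\psi(t):=\int\big(\varphi(z)-\EE\varphi(z-m(t)\xi_\infty)\big)^+dz .
\]
Let $s_*(t)$ be the minimizer in \eqref{eq:m} and $\bar v(t)=(v-s_*(t)c)_F$. Both are smooth on each leg in $(0,T_0)$.

\emph{Upper bound.} Fix $\eps>0$ and $A>1$. Since $|G_nf-G_nS_{\eps N}f|\le\eps N$, we may replace $f$ by $S_{\eps N}f$ at a cost of $2\eps N$. By Lemma~\ref{lem:grad}, the new $f$ extends to a function $\mathbb R^d\to[0,1]$ with Lipschitz constant $C/\sqrt{\eps N}$.

The linear map $\mathcal L_F:x\mapsto((xV)_F,x_H)$ is invertible. Indeed, if $\mathcal L_Fx=0$, then $(xV)_H(I-P_{HH})=0$, so $xV=0$. Define
\[
f_t(z)=f\big(\mathcal L_F^{-1}(N(v-tc)_F+\sqrt Nz,\ 0)\big).
\]
For deterministic $n$ with $\xi\le A$, make the substitution $s=Nt+(n-N)s_*(t)$. On compact subsets of the legs, $ds/dt=N+O(\sqrt N)$ and $s/n\to t$. Moreover,
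\[
(nv-sc)_F=N(v-tc)_F+\sqrt N\,\xi\,\bar v(t).
\]
Weak convergence is uniform over bounded equi-Lipschitz functions. By Lemma~\ref{lem:clt}, after exhausting the legs by compact sets, we obtain uniformly in $f$ and $\xi\le A$
\[
\int_0^{nT_0}\EE f(X^{[n]}(s))\,ds=N\int_0^{T_0}\EE f_t(W(t)+\xi\bar v(t))\,dt+o(N).
\]
For $\xi>A$, we bound the left-hand side below by zero. An invertible linear map takes $W(t)$ to a standard Gaussian vector and $\bar v(t)$ to a vector of length $m(t)$. Hence the legs before $T_0$ contribute to $G_Nf-\EE G_nf$ at most
\begin{equation}\label{eq:early}
N\int_0^{T_0}\!\!\int\big(\varphi(z)-\EE[\varphi(z-m(t)\xi);\,\xi\le A]\big)^+dz\,dt+o(N).
\end{equation}

On the last leg, $F=\{b\}$, and $\Sigma(t)$ is a positive affine scalar function. Put $f_b(z)=f(ze_b/V_{bb})$. Uniformly in $N\le n\le AN$, Lemma~\ref{lem:clt} gives
\begin{align*}
\int_{nT_0}^{nT}\EE f(X^{[n]}(s))\,ds
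&=n\int_{T_0}^T\EE f_b\big(nc_b(T-t)+\sqrt{n\Sigma(t)}\,\zeta\big)\,dt+o(N)\\
&=\frac1{c_b}\int_0^{nc_b(T-T_0)}f_b(z)\,dz+o(N).
\end{align*}
The second equality is a change of variables for each fixed $\zeta$. The last integral is nondecreasing in $n$. So the last leg contributes at most $NT\,\PP(n>AN)+o(N)\le T\,\EE[n]/A+o(N)$.

Add this to \eqref{eq:early} and divide by $N$. Let $N\to\infty$, then $A\to\infty$ through continuity points of the law of $\xi_\infty$, and then $\eps\downarrow0$. This proves the upper bound in \eqref{eq:goal}.

\emph{Lower bound.} The ratio $\EE\varphi(z-m(t)\xi_\infty)/\varphi(z)$ is nondecreasing in $z$. Therefore
\[
\psi(t)=\sup_{\rho\in\mathbb R}\{\PP(\zeta\le\rho)-\PP(\zeta+m(t)\xi_\infty\le\rho)\}.
\]
Both $\psi$ and the expression in braces are continuous in $t$ on each leg. Given $\eps>0$, we can thus choose a finite union $\cK$ of compact intervals inside the legs in $(0,T_0)$, and a step function $\rho$ on $\cK$, such that
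\begin{equation}\label{eq:choice}
\Phi(0)-\EE\Phi(\xi_\infty)\ge\int_0^{T_0}\psi(t)\,dt-\eps,\qquad
\Phi(a):=\int_\cK\PP(\zeta+am(t)\le\rho(t))\,dt .
\end{equation}

Let $\ell_t(z)=z\Sigma(t)^{-1}\bar v(t)^\top/m(t)$. By \eqref{eq:m}, $\ell_t(c_F)=0$, $\ell_t(v_F)=m(t)$, and $\ell_t(W(t))$ is standard normal. For a state $x$, put $\hat t=T-(xV)_b/(Nc_b)$. Let $f$ be the indicator of the set of $x$ satisfying
\begin{equation}\label{eq:test}
\hat t\in\cK,\qquad|x-Nq(\hat t)|\le N^{3/4},\qquad\ell_{\hat t}\big((xV-Nv)_{F(\hat t)}\big)\le\rho(\hat t)\sqrt N .
\end{equation}
We claim that
\begin{equation}\label{eq:claim}
\sup_{n\ge N}\big|G_nf/n-\Phi((n-N)/\sqrt N)\big|\to0 .
\end{equation}
It suffices to consider deterministic sequences with $n/N\to\kappa\in[1,\infty]$ and $\xi\to a\in[0,\infty]$. Fix $t$ in a leg and take $x=X^{[n]}(nt)$.

Suppose first that $\kappa=1$. Then $\hat t\to t$ in probability. For $t<T_0$, the left-hand side of the third condition in \eqref{eq:test}, divided by $\sqrt N$, converges in law to $\zeta+am(t)$. This follows from Lemma~\ref{lem:clt} and $\ell_{\hat t}(c_F)=0$. If $a<\infty$, the second condition holds with probability tending to one, by \eqref{eq:lln2}. Whether or not $a$ is finite, we get $\EE f(x)\to1_\cK(t)\PP(\zeta+am(t)\le\rho(t))$ for all but finitely many $t$. Thus $G_nf/n\to\Phi(a)$.

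Suppose next that $1<\kappa<\infty$. Then $x/N\to\kappa q(t)$ in probability, and this point is not in the compact set $q(\cK)$. Indeed, if $\kappa q(t)=q(t')$ with $t'\in\cK$, then $F(t)=F(t')=:F$ by Assumption~\ref{ass:generic}(ii). Hence $\kappa(v-tc)_F=(v-t'c)_F$, contrary to the linear independence of $v_F$ and $c_F$. If $\kappa=\infty$, then $|x|/N\to\infty$ in probability. In both cases $G_nf/n\to0=\Phi(\infty)$, which proves \eqref{eq:claim}.

Since $a\Phi(a)$ is bounded, \eqref{eq:claim} gives $\EE G_nf=N\EE\Phi(\xi)+o(N)$ and $G_Nf=N\Phi(0)+o(N)$. The lower bound in \eqref{eq:goal} now follows from \eqref{eq:choice}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:exact}]
The error term in Lemma~\ref{lem:main} is too large for overshoots much smaller than $\sqrt N$. We remove these by randomized rounding. Let $R_N$ be the right-hand side of \eqref{eq:exact}. Since $\Psi[\xi]\ge\PP(-\xi<\zeta\le0)\ge\EE\min(\xi,1)/C$,
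\[
E_N:=\lambda\EE[\min(J\sqrt N,N)+J]\le CR_N .
\]
Fix $\eps\in(0,1/2)$ and let $k=\lceil\eps\sqrt N\rceil$. If $J\ge k$, put $J'=J$. If $J<k$, put $J'=k$ with conditional probability $J/k$, and $J'=0$ otherwise. Then $\EE J'=\EE J$, and for large $N$
\begin{equation}\label{eq:round}
\lambda\EE[N+J';\,J'>0]\le E_N/\eps .
\end{equation}

We show that rounding changes neither side of \eqref{eq:exact} by much. By \eqref{eq:rep}, \eqref{eq:higher} and Lemma~\ref{lem:moment}, for $0\le l\le k$,
\[
|\Delta w(N+l)-\Delta w(N)|\le C\int_0^{\theta_N}\min(t^{-1/2},k/t)\,dt+Ck\le C\sqrt k\,N^{1/4}.
\]
Therefore, uniformly in $f$,
\[
\lambda\,|\EE w(N+J)-\EE w(N+J')|\le C\lambda\sqrt k\,N^{1/4}\EE[J;\,J<k]\le C\sqrt\eps\,E_N .
\]
Similarly, for $a>0$ and $0\le j<k$, Taylor's formula gives
\[
\int\Big|\varphi(z-aj)-\Big(1-\frac jk\Big)\varphi(z)-\frac jk\varphi(z-ak)\Big|\,dz\le C\min(aj,a^2jk)\le Cj\sqrt k\,a^{3/2}.
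\]
Take $a=m(t)/\sqrt N$ and integrate over $t$. This shows that replacing $J$ by $J'$ changes $R_N$ by at most $C\sqrt\eps\,E_N$.

Finally, apply Lemma~\ref{lem:main} with $n$ distributed as $N+J'$ given $J'>0$, and multiply by $\lambda\PP(J'>0)$. By \eqref{eq:diff} and \eqref{eq:round},
\[
\big|\,\|\pi^{(N)}-\pi\|-R_N\big|\le C\sqrt\eps\,E_N+o(E_N/\eps).
\]
Divide by $R_N$, let $N\to\infty$, and then let $\eps\downarrow0$.
\end{proof}

\section{Proof of Theorem~\ref{th:opt}}\label{app:opt}

We first prove (i). Let $n_0=N-L$, and let $\ell_n$ be the quadratic Lagrange polynomials for the three points $n\in\{n_0,n_0+1,n_0+2\}$. The solution of \eqref{eq:match} at these points is
\[
\hat\beta_n=\beta_n+\sum_{l>N}\beta_l\ell_n(l),
\]
and $|\ell_n(l)|\le(l-n_0)^2$ for $l>N$. By Remark~\ref{rem:geo},
\[
\liminf_{N\to\infty}\hat\beta_n/\beta_N\ge r^{L-2}-\sum_{j\ge1}r^{-j}(j+L)^2>0 .
\]
So the rates are nonnegative for large $N$, and Lemma~\ref{lem:moment} applies.

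Define $w$ by \eqref{eq:diff0} with $\tilde\pi=\hat\pi^{(N)}$. By \eqref{eq:ubounds}, $|\Delta^3w(n)|\le C$ for $n\ge n_0$. Let $\hat w$ be the quadratic interpolant of $w$ at the three points. Newton's formula gives $|\hat w(l)-w(l)|\le C(l-n_0)^3$ for $l>N$. Hence, by \eqref{eq:diff0},
\[
|\hat\pi^{(N)}f-\pi f|=\Big|\sum_{l>N}\beta_l(\hat w(l)-w(l))\Big|\le C\sum_{j\ge1}\beta_{N+j}(j+L)^3\le C\delta_N .
\]

We next prove (ii). The existence of $\tilde\pi$ forces $\sum_n\tilde\beta_n\le\mu_1$, since otherwise the first queue tends to infinity. Thus the rates of $\tilde Q$ are uniformly bounded, and
\[
\|\pi(\tilde Q-Q)\|=\|(\pi-\tilde\pi)\tilde Q\|\le C\|\tilde\pi-\pi\| .
\]
For complex $z$ with $|z|=1$ and a phase $\phi\in\bbZ_+^{d-1}$, put
\[
\Pi_\phi(z)=\sum_{k\ge0}\pi(k,\phi)z^k,\qquad\Gamma(z)=\sum_{n\ge1}(\tilde\beta_n-\beta_n)(z^n-1).
\]
The operator $\tilde Q-Q$ is a convolution in the level. Therefore
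\[
\|\pi(\tilde Q-Q)\|\ge|\Gamma(z)|\sum_\phi|\Pi_\phi(z)| .
\]

The last sum is continuous in $z$, and we claim that it has no zero on the unit circle. For $g(x)=z^{x_1}$,
\[
Qg(x)=z^{x_1}a_z(x_D)-\mu_1(z^{-1}-1)1\{x_1=0\},
\]
where $a_z$ is bounded. If all $\Pi_\phi(z)$ vanish, then $\pi Qg=0$ forces $z=1$. But $\sum_\phi\Pi_\phi(1)=1$, so the claim holds. Hence the sum is at least $1/C$ on the circle.

The coefficient of $z^{N+1}$ in $\Gamma$ is $-\beta_{N+1}$, so $\max_{|z|=1}|\Gamma(z)|\ge\beta_{N+1}$. We conclude that $\|\tilde\pi-\pi\|\ge\beta_{N+1}/C$, and Remark~\ref{rem:geo} completes the proof. \qed

\end{document}
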